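# How Much Do Mixed Nodes Help? Optimal Noise Reduction in Mixed-Membership Stochastic Block Models with Poorly Spread Memberships

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a mixed-membership stochastic block model with $n$ nodes, sparsity $\rho$ and $m$ pure nodes per community. Edges between pure nodes determine the community matrix up to an error $\sqrt\rho/m$. When memberships are well spread over the simplex, the mixed nodes are known to reduce this error to about $\sqrt{\rho/(nm)}$. We ask how much they help otherwise. The answer is governed by a matrix Riccati equation. We construct an estimator that adapts to its solution and prove a corresponding local lower bound. In the worst case the help is all or nothing: the minimax rate jumps by a polynomial factor when the least eigenvalue of the membership Gram matrix passes $\sqrt{n/\rho}$. For a given community matrix and shape of the membership cloud, the jump occurs exactly when Kalman's rank condition fails. Otherwise the transition is gradual, and the number of communities enters the exponent of the rate.

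## 1 Introduction

Networks with overlapping communities are often described by the Mixed-Membership Stochastic Block Model (MMSB) [1]. Node $i\in[n]$ has a membership vector $\theta_i$ in the probability simplex of $\mathbb R^K$, and these vectors form the rows of a matrix $\Theta$. We observe a symmetric matrix $A$ with independent entries $A_{ij}\sim\mathrm{Bern}(P_{ij})$, $i\le j$, where
$$P=\Theta B\Theta^\top,\qquad B=\rho\bar B,\qquad \bar B=\bar B^\top\in[0,1]^{K\times K},\qquad 0<\rho\le1.$$
A node is *pure* if $\theta_i$ is a basis vector, and *mixed* otherwise. We estimate $B$ under the loss $\mathcal L(\widehat B,B)=\min_\Pi\|\widehat B-\Pi B\Pi^\top\|_F$, where $\Pi$ runs over permutation matrices.

Noskov and Panov [2] showed that, with $m=n^\alpha$ pure nodes per community, the optimal error is $\sqrt{\rho/(nm)}$ up to a logarithm. Edges between pure nodes give only $\sqrt\rho/m$, so the remaining factor comes from the mixed nodes. It rests on the assumption $\lambda_K(\Theta^\top\Theta)\gtrsim n$.

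That assumption concerns the variance of the memberships, and it can fail even when all communities are equally large. If mixed nodes follow a symmetric Dirichlet law with large concentration $\kappa$, then $\lambda_K(\Theta^\top\Theta)\asymp m+n/\kappa$. This suggests a question: **how much do the mixed nodes help, as a function of their spread?**

**Related works.** Spectral estimators for MMSB were developed in [3, 4, 5]. The analysis in [4] allows a general Gram matrix $\Theta^\top\Theta$, but needs all $K$ eigenvalues of $P$ to exceed the noise level $\sqrt{n\rho}$. The matching bounds for the community matrix in [2], and in [6] for the degree-corrected model, concern well-conditioned memberships.

The spectral threshold has been studied for estimation in the sparse block model [7], for recovery with a few revealed labels [8], and for recovery of Dirichlet memberships [9]. We know of no earlier optimal rate for $B$ below this threshold.

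Several of our ingredients have predecessors.

- Equation (1) below has the form of the state evolution for low-rank estimation with a Gaussian prior [10].
- The lower bound uses information percolation [11, 12].
- Combining cross-moments of disjoint node blocks follows [13].
- The search for pure nodes combines volume maximization [14] with subset averaging [15].
- The rank condition comes from control theory [16]. A version of it appears as an identifiability assumption in [17].

**Contributions.** We define an *effective Gram matrix*, which measures the part of $\Theta^\top\Theta$ that can be learned from the graph. We bound the error from above (Theorem 1) and from below (Theorem 2) by the same functional of this matrix, evaluated at two noise levels that differ by a constant. Neither result requires the eigenvalues of $P$ to exceed the noise. There are two explicit consequences.

1. Over the class $\lambda_K(\Theta^\top\Theta)\ge\Lambda$, the minimax rate is $\sqrt\rho/m$ for $\Lambda\le c\sqrt{n/\rho}$, and $\sqrt{\rho/(m\Lambda)}$ for $\Lambda\ge C\sqrt{n/\rho}$.
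2. For a membership cloud of fixed shape and almost every $\bar B$, there is no jump. Mixed nodes start to help already at
$$\Lambda\asymp\big(m\,(n/\rho)^{K-2}\big)^{1/(2K-3)}.$$

Section 2 describes the estimator, Section 3 gives the guarantees, and Section 4 computes the rates. Section 5 discusses limitations. The remaining proofs are in the Appendix.

Throughout, $K\ge2$ and $0<c_0\le1/(4K)$ are fixed. Constants $c,C$ depend only on these unless stated otherwise. We write $W=A-P$, and $\|\cdot\|$ is the Euclidean or operator norm.

## 2 Beyond leading eigenvectors for parameter estimation in MMSB

### 2.1 Effective Gram matrix

Call a symmetric $K\times K$ matrix $\Gamma$ *admissible* if $\mathbf 1^\top\Gamma\mathbf 1=n$ and $\Gamma\succeq mI$. The main example is $\Gamma=\Theta^\top\Theta$. Define the mean membership and the centered scatter matrix by
$$\pi=\Gamma\mathbf 1/n,\qquad \Sigma=\Gamma-n\pi\pi^\top .$$
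Then $\Sigma\succeq0$, and its kernel is $\mathbb R\mathbf 1$. For $t>0$, consider the Riccati equation
$$N=\Psi_t(N):=mI+\Gamma-\Big(I+\frac{\Sigma BNB}{t\,n\rho}\Big)^{-1}\Sigma. \tag{1}$$

Heuristically, if the learned part of the memberships has Gram matrix $N$, the edges of a new node carry information $BNB/\rho$ about it. Under a Gaussian prior, the last term of (1) is the scatter that remains unexplained.

**Proposition 1.** *Equation (1) has a unique solution $N_t\succeq0$, with the following properties.*

1. *If $0\preceq N\preceq\Psi_t(N)$, then $N\preceq N_t$. In particular, $N_t$ is nonincreasing in $t$.*
2. *We have $mI\preceq N_t\preceq mI+\Gamma$ and*
$$N_t\preceq mI+n\pi\pi^\top+\frac{\Sigma BN_tB\Sigma}{t\,n\rho}. \tag{2}$$
3. *There are vectors $\psi_0=\sqrt n\,\pi$ and $\psi_1,\dots,\psi_{K-1}\perp\mathbf 1$ such that*
$$\Gamma=\sum_a\psi_a\psi_a^\top,\qquad N_t=mI+\sum_a\omega_a\psi_a\psi_a^\top.$$
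*Here $\omega_0=1$, and for $a\ge1$ we have $\omega_a=\mu_a/(1+\mu_a)$ with $\mu_a=\psi_a^\top BN_tB\psi_a/(tn\rho)$.*

The proof is in Appendix A. Our rate is
$$R_t(\Gamma,B)=\frac{\sqrt\rho}{\lambda_t}+\sqrt{\frac{\rho}{m\,\nu_t}},\qquad \lambda_t=\lambda_{\min}(N_t),\qquad \nu_t=\min_{v\perp\mathbf 1,\ \|v\|=1}v^\top\bar BN_t\bar Bv. \tag{3}$$
The first term is the cost of learning the bilinear form. The second is the cost of locating the vertices of the simplex.

### 2.2 Finding the pure nodes

Assign the nodes independently and uniformly to $J=2K+4$ blocks $V_0,V_1,\dots,V_{2K},V_L,V_R,V_*$. We write $A_{ji}$, $W_{ji}$ and $\Theta_j$ for the corresponding submatrices. For node sets $S,S'$, let $\bar A(S,S')$ be the average of $A$ over $S\times S'$.

> **Algorithm 1.** Input: $A$, $K$, $m$ and a separation level $\delta$.
>
> 1. Find sets $S_1,\dots,S_K\subset V_0$ of size $m'=\lfloor m/(2J)\rfloor$ that maximize $|\det \widehat Q|$, where $\widehat Q=(\bar A(S_k,S_l))_{k,l}$.
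> 2. For $i\notin V_0$, set $\widehat\theta_i=\widehat Q^{-1}(\bar A(S_k,\{i\}))_k$.
> 3. Declare $i$ pure in community $k$ if $\widehat\theta_{ik}\ge1-\delta/2$.

### 2.3 Resulting algorithm

For a test vector $f$, the expectation of $Af$ is $\Theta B\Theta^\top f$. We therefore want test vectors that correlate with the columns of $\Theta$. Eigenvectors supply only the directions above the noise level. Two other sources are always available: the indicators of the pure sets, and the vector $\mathbf 1=\Theta\mathbf 1$. We propagate all three through the graph, using fresh edges at each step.

Set $I_j=\{1,\dots,j-1\}$ for $2\le j\le2K$, and $I_L=I_R=\{1,\dots,2K\}$.

> **Algorithm 2.**
>
> 1. Run Algorithm 1.
> 2. Let $\mathcal F_1\subset\mathbb R^{V_1}$ be spanned by the indicators of the $K$ pure sets in $V_1$ and the $K$ eigenvectors of $A_{11}$ with largest absolute eigenvalues.
> 3. For $j=2,\dots,2K,L,R$, let $\mathcal F_j\subset\mathbb R^{V_j}$ be spanned by $\mathbf 1$, the indicators of the pure sets in $V_j$, and the spaces $A_{ji}\mathcal F_i$, $i\in I_j$.
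> 4. Let the $k$-th column of $D$ be the uniform distribution on the $k$-th pure set in $V_*$. For $j=L,R$, project the $K$ columns of $A_{j*}D$ onto $\mathcal F_j$ and orthonormalize them to get $Z_j$.
> 5. Compute $\widehat F_j=Z_j^\top A_{j*}D$ and $\widehat H=Z_L^\top A_{LR}Z_R$.
> 6. Set $h_L=\widehat H^{-\top}Z_R^\top\mathbf 1$ and $h_R=\widehat H^{-1}Z_L^\top\mathbf 1$. Obtain $\widetilde F_j$ by projecting each column of $\widehat F_j$ orthogonally onto $\{x:h_j^\top x=1\}$.
> 7. Return $\widehat B=\widetilde F_R^\top\widehat H^{-1}\widetilde F_L$. If any step is undefined, return $0$.

Step 6 enforces that memberships sum to one. It is the reason why the second term of (3) involves $\nu_t$, which can be far larger than $\lambda_t$.

## 3 Provable guarantees

### 3.1 Sketch of the proof

**Step 1. Pure sets.** A stochastic matrix whose determinant is close to $\pm1$ is close to a permutation matrix. This makes Algorithm 1 exact.

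**Step 2. Test vectors.** Passing to a new block performs one iteration of (1), up to constants. Convergence may take a growing number of iterations, which we cannot afford. The spectral start and the Cayley–Hamilton theorem reduce this number to $2K$.

**Step 3. Reconstruction.** An exact identity splits the remaining error into the two terms of (3).

### 3.2 Main result

**Condition 1.** The least singular value of $\bar B$ is at least $c_0$.

**Condition 2.** Each community has at least $m$ pure nodes, and every mixed node satisfies $\max_k\theta_{ik}\le1-\delta$. Here $0<\delta\le c_0$ and $m\rho\delta^2\ge C_0\log n$ for a sufficiently large constant $C_0$.

This separation is stronger than the one in [2], because mixed nodes may now give no help in recognizing pure ones.

**Condition 3.** The matrix $\Gamma$ is admissible and $\|(\Theta^\top\Theta-\Gamma)\Gamma^{-1/2}\|\le\sqrt m/2$.

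Condition 3 does not restrict $\Theta$, since $\Gamma=\Theta^\top\Theta$ always satisfies it. The tolerance lets us use population moments when memberships are random.

**Theorem 1.** *There is a constant $t_+\ge1$ with the following property. For every $\varepsilon>0$ there is $C_\varepsilon$ such that, for all large $n$ and uniformly under Conditions 1–3, Algorithm 2 satisfies*
$$\mathbb P\big(\mathcal L(\widehat B,B)>C_\varepsilon R_{t_+}(\Gamma,B)\big)\le\varepsilon .$$

The algorithm uses neither $\Gamma$ nor $\rho$.

### 3.3 Proof of Theorem 1

By Lemma 2 in Appendix B, Algorithm 1 is exact up to relabeling with probability $1-o(1)$. It therefore suffices to analyze Algorithm 2 run with the true pure sets. Write $N,\lambda,\nu,R$ for the quantities at $t_+$. Note that $\lambda\ge m$, $\nu\ge c_0^2m$ and $R=o(\rho)$.

For $j=L,R$, let $\bar Z_j$ be an orthonormal basis of $\mathcal F_j$ and set $\bar G_j=\bar Z_j^\top\Theta_j$. Lemma 3 gives $\bar G_j^\top\bar G_j\succeq cN$ with probability $1-o(1)$.

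Given the partition, the spaces $\mathcal F_L,\mathcal F_R$ are independent of $W_{LR},W_{L*},W_{R*}$, and they have bounded dimension. By Lemma 1(a) and Chebyshev's inequality, with probability at least $1-\varepsilon/2$,
$$\|\bar Z_j^\top W_{j*}D\|\le C_\varepsilon\sqrt{\rho/m},\qquad\|\bar Z_L^\top W_{LR}\bar Z_R\|\le C_\varepsilon\sqrt\rho. \tag{4}$$

Put $\bar E_j=\bar Z_j^\top W_{j*}D$. Since $\Theta_*^\top D=I$, we have $Z_j=\bar Z_jO_j$, where $O_j$ is an orthonormal basis of the range of $\bar G_j+\bar E_jB^{-1}$. Also $\|\bar E_jB^{-1}\|=o(1)$. Hence the $K\times K$ matrix $G_j=Z_j^\top\Theta_j$ satisfies
$$\|G_jy\|\ge\|\bar G_jy\|-2\|\bar E_jB^{-1}y\|\ge c\|N^{1/2}y\|.$$

Write $\widehat F_j=G_jB+E_j$ and $\widehat H=G_LBG_R^\top+E$. The errors $E_j$ and $E$ inherit the bounds (4). Then $\widehat H=G_L\widetilde BG_R^\top$, where
$$\widetilde B=B+G_L^{-1}EG_R^{-\top},\qquad\|\widetilde B-B\|\le C_\varepsilon\sqrt\rho/\lambda .$$

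Since $Z_R^\top\mathbf 1=G_R\mathbf 1$, we get $h_L^\top=\mathbf 1^\top\widetilde B^{-1}G_L^{-1}$. Consequently $\mathbf 1^\top-h_L^\top G_LB=h_L^\top EG_R^{-\top}$. If $\Pi_h$ denotes the orthogonal projector onto $\mathbb Rh_L$, this gives
$$Y_L:=G_L^{-1}\widetilde F_L-B=G_L^{-1}(I-\Pi_h)E_L+G_L^{-1}\Pi_hEG_R^{-\top}.$$

The last term has norm at most $C_\varepsilon\sqrt\rho/\lambda$. For the other term, any $x\perp h_L$ can be written as $x=G_L\widetilde Bv$ with $v\perp\mathbf 1$. As $\rho\nu\lambda\to\infty$,
$$\|x\|\ge\big(c\rho\sqrt\nu-C_\varepsilon\sqrt{\rho/\lambda}\big)\|v\|\ge \tfrac c2\rho\sqrt\nu\,\|v\|.$$
Thus $\|G_L^{-1}x\|=\|\widetilde Bv\|\le C\|x\|/\sqrt\nu$, and so $\|Y_L\|\le C_\varepsilon R$. The same argument applied to $\widehat H^\top$ bounds $Y_R=G_R^{-1}\widetilde F_R-B$.

Finally, $\widehat B=(B+Y_R)^\top\widetilde B^{-1}(B+Y_L)$. All three perturbations are at most $C_\varepsilon R=o(\rho)$, so Condition 1 gives the claim. ∎

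### 3.4 Lower bound

The lower bound is local: it holds at each pair $(\Gamma,B)$ whose membership cloud fits inside the simplex.

**Theorem 2.** *There are constants $t_-\in(0,1]$ and $c_1,C_1>0$ such that the following holds for all large $n$ and all $m,\rho,\delta$ as in Condition 2. Let $\bar B$ have least singular value at least $2c_0$ and entries in $[2c_0,1-2c_0]$. Let $\Gamma$ be admissible, with*
$$\min_k\pi_k\ge2c_0,\qquad\|\Sigma\|\le c_1n,\qquad\Gamma\succeq C_1mI.$$
*Then there is a pair $(\Gamma',B')$, with $\Gamma'=M^{-1}\Gamma M^{-\top}$, $M^\top\mathbf 1=\mathbf 1$ and $\rho\|M-I\|+\|B'-B\|\le R_{t_-}(\Gamma,B)$, that has two properties.*

1. *$R_t(\Gamma',B')\le CR_{2t}(\Gamma,B)$ for all $t\ge t_-/2$.*
2. *Every estimator has loss at least $cR_{t_-}(\Gamma,B)$, with probability at least $1/4$, under some model that satisfies Conditions 1–3 with one of these two pairs. This remains true if the pure nodes are revealed.*

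The proof is in Appendix C. On this two-pair class, the minimax error thus lies between $cR_{t_-}(\Gamma,B)$ and $CR_{2t_+}(\Gamma,B)$.

## 4 Illustration of the theoretical results

Rates are understood in probability, as in Theorems 1 and 2. The proofs are in Appendix D.

### 4.1 The worst case

**Corollary 1.** *Let $m\le\Lambda\le cn$. Over the models that satisfy Conditions 1–2 and $\lambda_K(\Theta^\top\Theta)\ge\Lambda$, the minimax rate is*
$$\frac{\sqrt\rho}{m}\quad\text{if }\rho\Lambda^2\le cn,\qquad\qquad\sqrt{\frac{\rho}{m\Lambda}}\quad\text{if }\rho\Lambda^2\ge Cn .$$
*In the second regime it is attained in polynomial time.*

For $\rho=1$ and $m=n^\alpha$ with $\alpha<1/2$, multiplying $\Lambda\asymp\sqrt n$ by a constant changes the rate from $n^{-\alpha}$ to $n^{-\alpha/2-1/4}$.

Taking $\Lambda=m$ also strengthens Theorem 2 of [2]. When only the number of pure nodes is prescribed, the lower bound is $\sqrt\rho/m$, which is larger by a factor of order $\sqrt{n/m}$.

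### 4.2 A given community matrix

Fix $\bar B$ and $\pi$ as in Theorem 2, and fix $\Sigma_0\succeq0$ with kernel $\mathbb R\mathbf 1$. In this subsection, constants may depend on these. Let
$$\Gamma=n\pi\pi^\top+\Lambda\Sigma_0,\qquad Cm\le\Lambda\le cn,\qquad\tau=\rho\Lambda^2/n.$$
For example, the moments of $\mathrm{Dirichlet}(\kappa\pi)$ give $\Sigma_0=\operatorname{diag}(\pi)-\pi\pi^\top$ and $\Lambda=n/(\kappa+1)$.

Call the model *controllable* if it satisfies Kalman's rank condition: the vectors
$$g_j=(\Sigma_0\bar B)^j\pi,\qquad j=0,\dots,K-1,$$
are linearly independent.

**Corollary 2.** *Fix $t>0$; the constants may also depend on $t$.*

1. *In a controllable model, put $n_0=n$ and $n_j=\Lambda\min(1,\tau)^{j-1}$ for $j\ge1$. Then*
$$R_t\asymp\frac{\sqrt\rho}{m+n_{K-1}}+\sqrt{\frac{\rho}{m\,(m+n_{K-2})}} .$$
2. *Otherwise, $R_t\asymp\sqrt\rho/m$ for $\tau\le c$, and $R_t\asymp\sqrt{\rho/(m\Lambda)}$ for $\tau\ge C$.*

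*For given $\pi$ and $\Sigma_0$, the model is controllable for almost every $\bar B$.*

These orders do not depend on $t$, so Theorems 1 and 2 match. In the controllable case they match for every $\tau$.

The formula has a simple reading. Node degrees reveal one direction of the membership cloud. Each further multiplication by $A$ reveals one more direction, weakened by a factor $\tau$.

As an example, take $\rho=1$, $m=n^{0.1}$ and $\Lambda=n^{0.45}$. Only one eigenvalue of $P$ exceeds the noise level. The optimal errors in a controllable model are as follows.

| $K$ | 2 | 3 | 4 | 5 | $\ge6$ |
|---|---|---|---|---|---|
| Error | $n^{-0.45}$ | $n^{-0.275}$ | $n^{-0.225}$ | $n^{-0.15}$ | $n^{-0.1}$ |

Without controllability, the error is $n^{-0.1}$ for every $K$.

## 5 Discussion

The value of mixed nodes for estimating $B$ depends on how much of their spread can be learned, and equation (1) quantifies this. The results have three limitations.

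First, $t_-\ne t_+$, so the jump is located only up to a constant factor.

Second, the lower bound uses least favorable memberships with given first two moments. Knowledge of their full distribution might allow faster rates.

Third, below the spectral threshold we find the pure nodes by exhaustive search. All other steps take polynomial time. We do not determine when the search can be avoided.

## A Proof of Proposition 1

Let $\varphi(x)=x/(1+x)$ and $X(N)=\Sigma^{1/2}BNB\Sigma^{1/2}/(tn\rho)$. Then
$$\Psi_t(N)=mI+n\pi\pi^\top+\Sigma^{1/2}\varphi(X(N))\Sigma^{1/2}. \tag{5}$$
The function $\varphi$ is operator monotone. So the iterates of $\Psi_t$ from $0$ increase, stay below $mI+\Gamma$, and converge to a solution.

Let $N_t$ be any solution and suppose $0\preceq N\preceq\Psi_t(N)$. Take the largest $\gamma\in(0,1]$ with $\gamma N\preceq N_t$. Since $\varphi(\gamma x)\ge\gamma\varphi(x)$,
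$$N_t\succeq\Psi_t(\gamma N)\succeq\gamma\Psi_t(N)+(1-\gamma)mI\succeq\gamma N+(1-\gamma)mI.$$
This forces $\gamma=1$, which proves part 1 and uniqueness.

Part 2 follows from $0\le\varphi(x)\le\min(1,x)$. For part 3, take an orthonormal eigenbasis $(q_a)$ of $X(N_t)$ on $\mathbf 1^\perp$ and set $\psi_a=\Sigma^{1/2}q_a$. ∎

## B Proofs for Theorem 1

In this section the spaces $\mathcal F_j$ are built from the true pure sets.

### B.1 Random splitting

**Lemma 1.** *With probability $1-o(1)$, the following hold for all blocks.*

- *(a) Each block contains at least $m/(2J)$ pure nodes of each community.*
- *(b) $\|(J\Theta_j^\top\Theta_j-\Gamma)\Gamma^{-1/2}\|\le\frac34\sqrt m$, and hence $\Gamma/4\preceq J\Theta_j^\top\Theta_j\preceq2\Gamma$.*
- *(c) $\|W\|\le C\sqrt{n\rho}$.*
- *(d) $\|\Theta_j^\top W_{ji}f\|\le\sqrt{mn\rho}\,\|f\|$ for all $i\in I_j$ and $f\in\mathcal F_i$.*

*Proof.* Condition 2 gives $m\to\infty$, so (a) follows from Chebyshev's inequality. For (b), combine Condition 3 with
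$$\mathbb E\|(J\Theta_j^\top\Theta_j-\Theta^\top\Theta)\Gamma^{-1/2}\|_F^2\le J\sum_i\theta_i^\top\Gamma^{-1}\theta_i\le2JK.$$

By [18, Theorem 5.2], a graph with independent edges of probability at most $\rho$, where $n\rho\ge\log n$, satisfies (c) with probability at least $1-1/n$. Loops add at most $1$ to the norm.

For (d), an orthonormal basis $\bar Z_i$ of $\mathcal F_i$ is independent of $W_{ji}$ given the partition. Hence $\mathbb E\|\Theta_j^\top W_{ji}\bar Z_i\|_F^2\le Cn\rho$, and Markov's inequality applies. ∎

### B.2 Recovery of the pure sets

**Lemma 2.** *With probability $1-o(1)$, Algorithm 1 finds the pure sets outside $V_0$ exactly, up to relabeling. Given $\Lambda$ with $m\le\Lambda\le\lambda_K(\Theta^\top\Theta)$ and $\rho\Lambda^2\ge Cn$, the same can be done in polynomial time.*

*Proof.* Put $\epsilon=\sqrt{\log n/(\rho m')}\le C\delta/\sqrt{C_0}$. Apply Bernstein's inequality with a union bound over at most $n^{2m'}$ pairs of sets. For all candidate sets simultaneously,
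$$\widehat Q=QBQ^\top+O(\rho\epsilon),$$
where row $k$ of the stochastic matrix $Q$ is the mean membership in $S_k$.

By Lemma 1(a), $Q=I$ is feasible. So the maximizer has $(\det Q)^2\ge1-C\epsilon$. Hadamard's inequality gives $(\det Q)^2\le\prod_k\max_lQ_{kl}$, so every row has an entry at least $1-C\epsilon$. These entries lie in distinct columns, since otherwise $\det Q=O(\epsilon)$. After relabeling, $Q=I+O(\epsilon)$.

Edges leaving $V_0$ are independent of the selected sets. Bernstein's inequality therefore gives $\widehat\theta_i=\theta_i+O(\epsilon)$ for all $i\notin V_0$. This error is below $\delta/2$ when $C_0$ is large.

For the second claim, use Lemma 1 with $\Gamma=\Theta^\top\Theta$. The rows of $U=\Theta_0(\Theta_0^\top\Theta_0)^{-1/2}$ have norm at most $r=\sqrt{4J/\Lambda}$. The nonzero eigenvalues of $P_{00}$ are at least $c\rho\Lambda$ in modulus. By the Davis–Kahan theorem, the matrix of the $K$ leading eigenvectors of $A_{00}$ is within Frobenius distance $1/2$ of $UO$ for some orthogonal $O$.

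Project its rows onto the ball of radius $r$ and call the result $Z$. The distance does not increase, so $G=Z^\top\Theta_0$ has least singular value at least $c\sqrt\Lambda$. By Bernstein's inequality, for all $i\notin V_0$,
$$X_i:=Z^\top A_{V_0,i}=GB\,(\theta_i+O(\epsilon)).$$
Choose $K$ of these vectors forming a matrix $X$ of maximal absolute determinant. The factor $GB$ does not affect this choice. The determinant argument above then gives $X^{-1}X_i=\theta_i+O(\epsilon)$ after relabeling, and we threshold as before. ∎

### B.3 Quality of the test vectors

**Lemma 3.** *Let $\Pi_j$ be the orthogonal projector onto $\mathcal F_j$. If $t=t_+$ is a sufficiently large constant, then on the event of Lemma 1,*
$$\Theta_j^\top\Pi_j\Theta_j\succeq cN_t\qquad\text{for }j=L,R.$$

*Proof.* Put $s=tn\rho$ and $T=\Gamma B/\sqrt s$. The operator $T$ is self-adjoint for the inner product $\langle x,y\rangle=x^\top\Gamma^{-1}y$, whose norm we denote by $|x|$. Define further norms
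$$[x]_j=\min\{\|f\|:\ f\in\mathcal F_j,\ \Theta_j^\top f=x\}.$$
Lemma 1(b) gives $|x|\le C[x]_j$. Since $[x]_j^2=x^\top(\Theta_j^\top\Pi_j\Theta_j)^{-1}x$, it suffices to bound $[x]_L$ and $[x]_R$ on the ellipsoid $\mathcal E=\{N_t^{1/2}z:\|z\|\le1\}$.

*Step 1. Two rules.* The indicators of the pure sets give
$$[x]_j\le C\|x\|/\sqrt m. \tag{6}$$
We also claim that, for any $\gamma\in\mathbb R$,
$$y=\gamma\pi+T\sum_{i\in I_j}x_i\quad\Longrightarrow\quad[y]_j\le C\Big(|y|+\sum_i[x_i]_i\Big). \tag{7}$$

Let $S$ denote the expression in parentheses, and let $f_i$ attain $[x_i]_i$. Since $\Gamma^{-1}\pi=\mathbf 1/n$, the vector
$$f=\frac\gamma n\mathbf 1+s^{-1/2}\sum_iA_{ji}f_i=\Theta_j\Gamma^{-1}y+s^{-1/2}\sum_iW_{ji}f_i$$
lies in $\mathcal F_j$. Lemma 1(b,c) gives $\|f\|\le CS$, and Lemma 1(b,d) gives $\|J\Theta_j^\top f-y\|\le C\sqrt m\,S$. Applying (6) to this remainder proves (7).

*Step 2. The spectral start.* By the pigeonhole principle, there is $\beta\in[2^{-K-2},1/4]$ such that $T$ has no eigenvalue with modulus in $(\beta,2\beta]$. Split $\mathbb R^K=\mathcal S_+\oplus\mathcal S_-$ into the eigenspaces above and below this gap, and write $x=x^++x^-$.

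For $x\in\mathcal S_+$ we have
$$\Theta_1\Gamma^{-1}x=s^{-1/2}P_{11}h,\qquad h=\Theta_1(\Theta_1^\top\Theta_1)^{-1}T^{-1}x,\qquad\|h\|\le C|x|.$$
Weyl's inequality gives $\|(I-\Pi_1)P_{11}\|\le2\|W\|$. Hence $\|(I-\Pi_1)\Theta_1\Gamma^{-1}x\|\le Ct^{-1/2}|x|$, with $C$ independent of $t$.

For large $t$, the vector $f(x)=\Pi_1\Theta_1\Gamma^{-1}x$ therefore satisfies
$$\langle\Theta_1^\top f(x),x\rangle=\|f(x)\|^2\asymp|x|^2.$$
So the map $x\mapsto(\Theta_1^\top f(x))^+$ has a bounded inverse on $\mathcal S_+$. Consequently, for each $z\in\mathcal S_+$ there is $y$ with
$$y^+=z,\qquad[y]_1\le C|z|. \tag{8}$$

*Step 3. Removing the component $y^-$.* Let $\chi$ be the characteristic polynomial of $T$ on $\mathcal S_-$, and put $p(\zeta)=\zeta\chi(\zeta)$. Its coefficients are bounded, and $\deg p\le K$ if $\mathcal S_+\ne\{0\}$. Eigenvalues $\zeta$ on $\mathcal S_+$ satisfy $|p(\zeta)|\ge(|\zeta|/2)^{\deg p}$.

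Given $x\in\mathcal S_+$, solve $p(T)z=x$ in $\mathcal S_+$ and take $y$ from (8). Then $|T^ly|\le C|x|$ for $0\le l\le\deg p$. Induction using (7) gives $[T^ly]_j\le C|x|$ for $1\le l\le\deg p$ and $l<j\le2K$. Since $p(T)y=x$ and $p(0)=0$,
$$[x]_{K+1}\le C|x|\qquad\text{for all }x\in\mathcal S_+. \tag{9}$$

*Step 4. The whole ellipsoid.* Let $x_0\in\mathcal E$. Applying (2) repeatedly gives points $x_r\in\mathcal E$ with
$$x_r=w_r+Tx_{r+1},\qquad w_r=u_r+\gamma_r\pi,\qquad\|u_r\|\le\sqrt m .$$
Here we used that $\Sigma Bx-\Gamma Bx$ is a multiple of $\pi$. As $N_t\preceq2\Gamma$, we have $|x_r|\le\sqrt2$. Hence $|w_r^-|\le C$ and $|T^{-1}w_r^+|\le C$, and $x_0^-=\sum_{r\ge0}T^rw_r^-$.

Let $\sum_{l<K}a_{rl}\zeta^l$ be the remainder of $\zeta^r$ modulo $\chi$. On $[-1/4,1/4]$, the divided differences of $\zeta^r$ of order $k$ are at most $\binom rk4^{k-r}$ in modulus. Newton's interpolation formula thus gives $\sum_r|a_{rl}|\le C$.

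Set $\widetilde w_l=\sum_ra_{rl}w_r=\widetilde u_l+\widetilde\gamma_l\pi$, where $\|\widetilde u_l\|\le C\sqrt m$ and so $|\widetilde u_l|\le C$. Define $\xi_0,\dots,\xi_K$ by
$$\xi_l^-=\sum_{k=l}^{K-1}T^{k-l}\widetilde w_k^-,\qquad\xi_0^+=x_0^+,\qquad\xi_{l+1}^+=T^{-1}(\xi_l^+-\widetilde w_l^+).$$
By the Cayley–Hamilton theorem, $\xi_0=x_0$. Moreover $|\xi_l|\le C$, $\xi_K\in\mathcal S_+$, and
$$\xi_l-\widetilde u_l=\widetilde\gamma_l\pi+T\xi_{l+1}.$$
Starting from (9), rules (6) and (7) give $[\xi_l]_{2K+1-l}\le C$ for $l=K,\dots,1$. One more application bounds $[x_0]_L$ and $[x_0]_R$. ∎

## C Proof of Theorem 2

Write $N,\lambda,\nu,\psi_a,\omega_a,\mu_a$ for the quantities at $t=t_-$, which is chosen in Section C.2.

### C.1 The two hypotheses

Fix $m$ pure nodes per community. Under the null hypothesis the community matrix is $B$, and the other nodes have memberships
$$\theta_i=\pi+n^{-1/2}\sum_{a=1}^{K-1}\sigma_{ia}\psi_a,$$
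where the $\sigma_{ia}$ are independent uniform signs. Thus $\mathbb E\theta_i\theta_i^\top=\Gamma/n$.

The alternative depends on which term of (3) is larger. Let $c_2$ be a small constant.

- **Case 1: the first term is larger.** Let $w$ be a unit eigenvector of $N$ for $\lambda$. Put $M=I$, $B'=B+\eta\rho ww^\top$ and $\eta_0=c_2/(\sqrt\rho\,\lambda)$.
- **Case 2: otherwise.** Let $v$ attain $\nu$ in (3). Put $M=I+\eta ve_1^\top$, $B'=M^\top BM$ and $\eta_0=c_2/\sqrt{\rho m\nu}$.

Under the alternative, the mixed nodes have memberships $M^{-1}\theta_i$. In both cases $\eta_0=o(1)$ and $\rho\eta_0\asymp c_2R_{t_-}$.

For $\eta,\eta'\in[0,\eta_0]$, the corresponding matrices $B'$ are at distance at least $c\rho|\eta-\eta'|$. In Case 2 this uses $\|xy^\top+yx^\top\|_F\ge\|x\|\|y\|$. There are at most $K!$ relabelings of $B$. So among $K!+1$ equally spaced values of $\eta$ we can fix one with
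$$\mathcal L(B',B)\ge c\rho\eta_0. \tag{10}$$

### C.2 The KL-divergence

Let $\mathbb P_0$ and $\mathbb P_1$ be the two laws of $A$, averaged over the signs.

Split each node into *atoms* $x$, each carrying a vector $u_x$, a sign $\sigma_x$ and a weight $\omega_x$. A pure node has the single atom $(e_k,1,1)$. A mixed node $i$ has the $K$ atoms $(\psi_a/\sqrt n,\sigma_{ia},\omega_a)$, with $\sigma_{i0}=1$. Proposition 1 gives
$$\sum_x\omega_xu_xu_x^\top\preceq N. \tag{11}$$

Under the null, $P_{ij}=\sum_{x\in i,y\in j}b_{xy}\sigma_x\sigma_y$ with $b_{xy}=u_x^\top Bu_y$. The alternative adds $\Delta_{xy}$ to $b_{xy}$. In Case 1, $\Delta_{xy}=\eta\rho(w^\top u_x)(w^\top u_y)$. In Case 2, it is the change caused by replacing $e_1$ with $e_1+\eta v$ on the pure nodes of community 1.

Call an atom *hidden* if $\omega_x<1/2$, and *known* otherwise.

**Lemma 4.** *If $t_-$ and $c_1$ are small enough, then*
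$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac C\rho\Big(\sum_{x,y}\Delta_{xy}^2\omega_x\omega_y+n\max_{x,y\text{ hidden}}\Delta_{xy}^2\Big).$$

*Proof. Step 1. A more informative experiment.* Put $p_0=c_0\rho$. A *channel with coefficient $b$* on $(x,y)$ outputs $0$ with probability $1-p_0$. Otherwise it outputs a sign with mean $\vartheta\sigma_x\sigma_y$, where $\vartheta=4K^2b/p_0$.

For $i\le j$, let $\bar P_{ij}$ be the term of $P_{ij}$ from the two atoms with nonrandom signs. It lies in $[2c_0\rho,(1-2c_0)\rho]$. Attach a *main* channel with coefficient $b_{xy}$ to every other pair $x\in i$, $y\in j$. Attach also an *extra* channel to every pair, with coefficient $0$ under the null and $\Delta_{xy}$ under the alternative. Pad with zero-coefficient channels to have $2K^2$ in total. All channels are independent given the signs. For small $c_1$ and large $n$, every $|\vartheta|$ is at most $1/2$.

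To simulate $A_{ij}$, choose one of these channels uniformly and read its output $Y$. If $Y\ne0$, return $(1+Y)/2$. Otherwise return a Bernoulli variable with mean $(\bar P_{ij}-p_0/2)/(1-p_0)\in[0,1]$. This gives the correct edge probability under both hypotheses. It therefore suffices to bound the divergence between the channel outputs.

The main outputs have the same law under both hypotheses. Under the null, the extra outputs are independent noise. Reveal the main outputs first, and then the extra outputs one at a time. The chain rule, the bound $\mathrm{KL}\le\chi^2$ and Jensen's inequality give
$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\frac C\rho\sum_{x,y}\Delta_{xy}^2\,q_{xy},\qquad q_{xy}=\mathbb E_1\big(\mathbb E_1[\sigma_x\sigma_y\mid\mathcal O]\big)^2. \tag{12}$$
Here $\mathcal O$ consists of all outputs and the signs of all known atoms.

*Step 2. Percolation.* Following [11, 12], replace a channel by one that reveals its input with probability $p_0\vartheta^2$ and erases it otherwise. We check that this cannot decrease any $q_{xy}$.

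Condition on all other observations, and let the input $\zeta\in\{\pm1\}$ have conditional mean $a$. The conditional expectation of the target given $\zeta$ is affine in $\zeta$, say with slope $\beta$. The original channel increases the second moment of the posterior mean by
$$p_0\beta^2\vartheta^2\frac{(1-a^2)^2}{1-\vartheta^2a^2}\le p_0\beta^2\vartheta^2(1-a^2).$$
The right side is the increase for the erasure channel.

Replace all channels in this way. Call a pair of distinct atoms *open* if the product of their signs is revealed. Pairs are open independently, with probabilities at most $p_{xy}=C(b_{xy}^2+\Delta_{xy}^2)/\rho$.

Let $x$ be a hidden atom of type $a$. By (11), $\sum_yb_{xy}^2\omega_y\le u_x^\top BNBu_x$. The sum $\sum_y\Delta_{xy}^2\omega_y$ is at most $\eta^2\rho^2\lambda\|u_x\|^2$ in Case 1 and $\eta^2m\|Bu_x\|^2$ in Case 2, so it obeys the same bound. Since $\mu_a\le2\omega_a$ for hidden types,
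$$\sum_yp_{xy}\omega_y\le Ct_-\mu_a\le\omega_x/2 \tag{13}$$
once $t_-$ is small enough. This fixes $t_-$.

Inequality (13) has two consequences. First, by Schur's test, the restriction $\mathsf p$ of $(p_{xy})$ to hidden atoms has norm at most $1/2$. Second, by induction on the maximal length, the sum of $\prod p_e$ over paths from $x$ stopped at the first known atom is at most $2\omega_x$. For known $x$ this path is empty and has weight $1\le2\omega_x$.

In the erasure experiment, the posterior mean of $\sigma_x\sigma_y$ vanishes unless one of two events occurs. Either $x$ and $y$ are joined by an open path of hidden atoms, or they reach known atoms by edge-disjoint open paths. Indeed, if neither occurs, flipping one hidden cluster preserves all observations and reverses $\sigma_x\sigma_y$. Therefore
$$q_{xy}\le4\omega_x\omega_y+\mathbb I\{x,y\text{ hidden}\}\sum_{l\ge0}(\mathsf p^l)_{xy}.$$
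The entries of $\sum_l\mathsf p^l$ add up to at most $2Kn$. Substituting into (12) proves the lemma. ∎

We now apply Lemma 4. In Case 1, its first sum is at most $\eta^2\rho^2\lambda^2$ by (11). For a hidden type $a$,
$$\lambda\ge\omega_a(w^\top\psi_a)^2\ge\frac{\mu_a}2(w^\top\psi_a)^2\ge\frac{c\,m\rho}{n}(w^\top\psi_a)^4.$$
Hence $(w^\top\psi_a)^4\le Cn\lambda^2$, and the second term is also at most $C\eta^2\rho^2\lambda^2$.

In Case 2, $\Delta$ vanishes on hidden pairs. The first sum is at most
$$C(m\eta^2\rho^2\nu+m^2\eta^4\rho^2)\le Cm\eta^2\rho^2\nu.$$

In both cases $\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le Cc_2^2\le1/8$ for small $c_2$.

### C.3 Verifying the remaining claims

For small $c_1$ and large $n$, all mixed memberships sum to one and have entries at least $c_0$. Also $\|B'-B\|=o(\rho)$ and $\Gamma'\succeq mI$. So both hypotheses satisfy Conditions 1–2, and $\Gamma'$ is admissible.

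Let $S=\sum\theta_i\theta_i^\top$, summed over the mixed nodes under the null. Then $\mathbb ES=(1-Km/n)\Gamma$ and $\mathbb E\|(S-\mathbb ES)\Gamma^{-1/2}\|_F^2\le K$. The two Gram matrices are $mI+S$ and $mI+M^{-1}SM^{-\top}$. For either hypothesis, the norm in Condition 3 is therefore at most
$$Cm\|\Gamma^{-1/2}\|+Cm/\sqrt n+O_{\mathbb P}(1)\le C\sqrt{m/C_1}+O_{\mathbb P}(1).$$
For large $C_1$, Condition 3 holds with probability $1-o(1)$.

By Pinsker's inequality, the two laws have total variation distance at most $1/4$. By (10), any estimator has loss at least $c\rho\eta_0/2$ with probability at least $3/8$ under one of them. Discarding the signs that violate Condition 3 proves part 2.

For part 1, let $\bar N=N_{2t}(\Gamma,B)\preceq N$. Primes refer to $(\Gamma',B')$.

In Case 1, $\|\bar N^{1/2}(B'-B)\|\le\sqrt{\rho/m}$, while $\bar N^{1/2}B$ has least singular value at least $c_0\rho\sqrt m$. Thus $B'\bar NB'\succeq B\bar NB/2$, which gives $\Psi_t'(\bar N)\succeq\bar N$. Proposition 1 yields $N_t'\succeq\bar N$.

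In Case 2, put $\widetilde N=M^{-1}\bar NM^{-\top}$. Equation (1) gives $\Psi'_{2t}(\widetilde N)=\widetilde N+m(I-M^{-1}M^{-\top})$. Since $\|M^{-1}\|^2\le2$,
$$\Psi_t'(\widetilde N/2)\succeq\tfrac12\Psi'_{2t}(\widetilde N)+\tfrac12mI\succeq\widetilde N/2.$$
So $N_t'\succeq\widetilde N/2$. Moreover $B'\widetilde NB'=M^\top B\bar NBM$, and $M$ preserves $\mathbf 1^\perp$.

In both cases $\lambda_t'\ge c\lambda_{2t}$ and $\nu_t'\ge c\nu_{2t}$, which proves part 1. ∎

## D Proofs of the corollaries

We first show that, for fixed $t$ and large $C$,
$$\Gamma\succeq\Lambda I\ \text{ and }\ \rho\Lambda^2\ge Cn\quad\Longrightarrow\quad\Gamma/2\preceq N_t\preceq2\Gamma. \tag{14}$$
Since $y^\top\Sigma y=\min_\gamma(y-\gamma\mathbf 1)^\top\Gamma(y-\gamma\mathbf 1)$, we have $\Sigma\succeq\Lambda I$ on $\mathbf 1^\perp$. Hence $X(\Gamma/2)\succeq I$ on $\mathbf 1^\perp$. By (5), $\Psi_t(\Gamma/2)\succeq\Gamma/2$, and Proposition 1 gives (14).

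### D.1 Proof of Corollary 1

The upper bounds follow from Theorem 1 with $\Gamma=\Theta^\top\Theta$, using $N_t\succeq mI$ and (14). Lemma 2 gives polynomial time.

For the lower bounds, apply Theorem 2 with
$$\bar B=\tfrac14(I+\mathbf 1\mathbf 1^\top),\qquad\pi=\mathbf 1/K,\qquad\Sigma=\Lambda'(I-\mathbf 1\mathbf 1^\top/K),\qquad\Lambda'=\max(C_1,8)\Lambda .$$
Both hypotheses belong to the class. For a unit vector $y\perp\mathbf 1$, put $x=y^\top N_{t_-}y$, so that $\nu_{t_-}\le x/16$. Proposition 1 gives
$$x\le m+\Lambda'\qquad\text{and}\qquad x\le m+\frac{\rho\Lambda'^2}{16t_-n}\,x.$$
Thus $x\le C\Lambda$ always, and $x\le2m$ when $\rho\Lambda^2\le cn$. ∎

### D.2 Proof of Corollary 2

Write $N=N_t$ and $L=\Sigma_0\bar B$. The last term of (2) equals $(\tau/t)LNL^\top$.

*The controllable case.* We claim that, in the positive semidefinite order,
$$N\asymp\sum_{j=0}^{K-1}(m+n_j)\,g_jg_j^\top. \tag{15}$$

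Suppose $zz^\top\preceq\Sigma$ and $zz^\top\preceq(\tau/t)LNL^\top$. Write $z=\Sigma^{1/2}y$ with $y\perp\mathbf 1$. Then $\|y\|\le1$ and $X(N)\succeq yy^\top$, so (5) gives $N\succeq zz^\top/2$.

Now $N\succeq ng_0g_0^\top$. Also $n_{j+1}\le\min(\Lambda,\tau n_j)$, where for $j=0$ we use $\rho\Lambda\ge1$. Induction gives $N\succeq cn_jg_jg_j^\top$ for every $j$. Averaging these inequalities with $N\succeq mI$ proves the lower bound in (15).

If $\tau$ is bounded below, the upper bound follows from $N\preceq2\Gamma$. For small $\tau$, let $(y_j)$ be the basis dual to $(g_j)$ and put $x_j=y_j^\top Ny_j$. Then $x_0\le Cn$ and $x_1\le C\Lambda$. For $j\ge2$, the vector $L^\top y_j-y_{j-1}$ is a multiple of $y_{K-1}$, so (2) gives
$$x_j\le Cm+C\tau(x_{j-1}+x_{K-1}).$$
Hence $x_j\le C(m+n_j+\tau x_{K-1})$. Taking $j=K-1$ first, we obtain $x_j\le C(m+n_j)$ for all $j$. A positive semidefinite $K\times K$ matrix is at most $K$ times its diagonal, which completes (15).

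It follows that $\lambda_t\asymp m+n_{K-1}$. For $v=\Sigma_0u$ we have $g_j^\top\bar Bv=g_{j+1}^\top u$, and $g_1,\dots,g_{K-1}$ span $\mathbf 1^\perp$. So $v\mapsto(g_j^\top\bar Bv)_{j\le K-2}$ is a bijection from $\mathbf 1^\perp$ onto $\mathbb R^{K-1}$. With (15), this gives $\nu_t\asymp m+n_{K-2}$.

*The uncontrollable case.* The space $\mathcal Y=\{g_0,\dots,g_{K-1}\}^\perp$ is nonzero, orthogonal to $\pi$, and invariant under $L^\top$. Let $x$ be the maximum of $y^\top Ny$ over unit vectors in $\mathcal Y$. By (2), $x\le m+C\tau x$. For small $\tau$ this gives $\lambda_t\le2m$, and so $R_t\asymp\sqrt\rho/m$.

For large $\tau$, (14) gives $N\asymp\Gamma$. There is a nonzero $v\perp\mathbf 1$ with $\pi^\top\bar Bv=0$: by dimension if $K\ge3$, and because $g_1=0$ if $K=2$. Hence $\lambda_t\asymp\nu_t\asymp\Lambda$.

*Genericity.* The determinant of $(g_0,\dots,g_{K-1})$ is a polynomial in $\bar B$. Write $\Sigma_0=\sum_{a=1}^{K-1}z_az_a^\top$ and $z_0=\pi$. The determinant is nonzero when $(z_a^\top\bar Bz_b)_{a,b}$ is tridiagonal with nonzero off-diagonal entries. So it vanishes only on a null set. ∎
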